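# Shadows of Perturbed Polytopes, Smoothed Complexity of Low-Rank Concave and Reverse Convex Programs, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconvex maximization problem of rank $k$ over a polytope is governed by a $k$-dimensional projection of the polytope, and its reverse convex dual by a section of the polar. We consider $n$ inequalities $\langle a_i,x\rangle\le1$ in $R^d$, whose rows have norm at most one before receiving Gaussian noise of standard deviation $\sigma$. For $2\le k\le d<n$, we prove that the expected number of vertices of the projection on a fixed $k$-dimensional subspace is at most
$$\Big(C\,d^{3/2}\sqrt{\log n}\,\big(\sigma^{-1}+\sqrt{k+\log n}\big)\Big)^{k-1}.$$
For all fixed $k$ and $d$, with $n$ polynomial in $1/\sigma$, we determine the worst-case exponent of $1/\sigma$. It equals $k-1$ when $d\ge2k$. In particular, the exponent in the fixed-plane shadow problem of Spielman and Teng is $1$. As a consequence, concave and reverse convex programs of fixed rank over a compact perturbed polytope can be solved exactly by one linear program and an expected polynomial number of pivots and oracle calls.

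## 1. Introduction

Many nonconvex problems have a large number of variables, but are nonlinear only in a few linear combinations of them. The number of these combinations is called the rank. Thach [18] showed that quasiconjugation pairs concave programs with reverse convex programs without a duality gap. He also observed that one problem of such a pair may live in a space of small dimension [18, Application 6.4]. Reductions of this kind underlie the methods of low-rank global optimization (see Konno, Thach, and Tuy [14]).

Small rank does not by itself make a problem easy. Rank two is already NP-hard (Matsui [15]), and a planar projection of a polytope may have exponentially many vertices (see Amenta and Ziegler [1]). Approximation schemes are known under additional conditions on the objective (e.g., Goyal and Ravi [10]). A smoothed analysis is known for integral polytopes with bounded coordinates, when the objective is perturbed (Kelner and Nikolova [13]).

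For polytopes with perturbed constraints, projections on a plane have been studied in connection with the simplex method [17, 7, 19, 5, 12]. For a fixed plane, Huiberts, Lee, and Zhang [12] placed the exponent of $1/\sigma$ between $1/2$ and $3/2$. We know of no corresponding analysis in higher rank.

Our aim is to find how large the reduced problem is after the constraints have been slightly perturbed. We prove the bound in the abstract, and a similar bound when the right-hand sides are arbitrary and are perturbed too. For fixed $k,d$, right-hand sides equal to one, and $n$ polynomial in $1/\sigma$, we show that the worst expected number of vertices is $\sigma^{-\gamma(k,d)}$ up to logarithmic factors, where
$$
\gamma(k,d)=\begin{cases}k-1&\text{if } d\ge 2k,\\ (d-2)/2&\text{if } k<d<2k,\\ (d-1)/2&\text{if } d=k.\end{cases}\tag{1}
$$
The subspace must be fixed before the noise is drawn. The quasiconvex objective and the reverse convex constraint on it may be chosen afterwards.

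Section 2 contains the definitions and examples. Section 3 gives three basic estimates. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 gives applications, and Section 7 compares the results and methods with earlier work.

## 2. Programs of Low Rank and Their Shadows

Throughout, $2\le k\le d<n$ and $\sigma>0$. We fix a $k\times d$ matrix $B$ of rank $k$. We denote by $W$ its row space, by $\pi$ the orthogonal projection on $W$, and by $|\cdot|$ the euclidean norm. Put
$$L=\log n>1,\qquad \Lambda=\sigma^{-1}+\sqrt L .$$
Constants $C$ are absolute, and $C_k$, $C_d$ depend only on their subscripts. Let
$$D=\{x\in R^d:\langle a_i,x\rangle\le b_i,\ i=1,\dots,n\},\qquad Q=\operatorname{conv}\{a_1,\dots,a_n\}.$$

**Definition 2.1.** In the *standard model*, $b_i=1$ and $a_i=\bar a_i+\sigma g_i$, with $|\bar a_i|\le1$. In the *general model*, $(a_i,b_i)=(\bar a_i,\bar b_i)+\sigma g_i$, with $|(\bar a_i,\bar b_i)|\le1$. The barred data are deterministic. The $g_i$ are independent standard Gaussian vectors in $R^d$ or $R^{d+1}$, respectively.

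Almost surely any $d$ of the $a_i$ are linearly independent, and no point satisfies $d+1$ constraints with equality. Also, $Q$ is a simplicial $d$-polytope, and no hyperplane through $d$ of the $a_i$ has a normal orthogonal to $W$. We discard the exceptional null event.

Let $f:R^k\to R$ be quasiconvex, and let $G\subset R^k$ be open and convex, possibly empty. We consider the problem
$$\max\{f(Bx):x\in D,\ Bx\notin G\}.\tag{P}$$

**Example 2.1.** If $G=\varnothing$, then (P) is a concave program of rank $k$. One instance is the minimization of a product of $k$ linear functions that are positive on $D$.

**Example 2.2.** Suppose that $f$ is the first coordinate and $G$ is a cylinder over an open convex set in the other coordinates. Then (P) is a linear program with an additional reverse convex constraint of rank $k-1$.

**Example 2.3.** In the standard model let $D$ be compact, so that its polar is $Q$. For a quasiconvex function $\psi$ on $R^k$, consider
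$$\inf\{\psi(v):B^Tv\notin\operatorname{int}Q\}.\tag{P*}$$
When $\psi$ is the quasiconjugate $f^H$ of [18], this is Thach's dual of Example 2.1, written in the subspace $W$.

**Definition 2.2.** For a set $I$ of $d$ indices, let $x_I$ solve $\langle a_i,x\rangle=b_i$, $i\in I$. We call $I$ a *shadow basis* if $x_I\in D$ and $\operatorname{cone}\{a_i:i\in I\}$ contains a nonzero vector of $W$. We write

- $V$ for the number of vertices of the *shadow* $BD$;
- $S$ for the number of shadow bases;
- $N$ for the number of facets of $Q$ that meet $W$.

By linear programming duality, the shadow bases correspond to the vertices of $D$ that maximize some nonzero linear function from $W$.

**Proposition 2.1.** *One has $V\le S$. In the standard model one also has $S\le N$.*

*Proof.* A vertex $y$ of $BD$ is exposed by some $v\ne0$. The face of $D$ maximizing $B^Tv$ contains a vertex $x_I$. Then $I$ is a shadow basis and $Bx_I=y$.

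In the standard model, let $I$ be a shadow basis. The hyperplane $\langle x_I,\cdot\rangle=1$ supports $Q$ along $\operatorname{conv}\{a_i:i\in I\}$. A nonzero vector of $W$ in the cone over this facet has a positive multiple in the facet. ∎

## 3. Basic Estimates

The first lemma uses the outer parallel body, as in Bronshtein and Ivanov [4] and Dudley [9].

**Lemma 3.1.** *Let $k\ge2$ and $0<\delta\le R$. Suppose that $q_i,\nu_i\in R^k$, $i=1,\dots,M$, satisfy $|q_i|\le R$, $|\nu_i|\le1$, and*
$$\langle\nu_i,q_i-q_j\rangle\ge\delta\qquad\forall i\ne j.$$
*Then $M\le(144R/\delta)^{(k-1)/2}$.*

*Proof.* We may assume that $M\ge2$, $R=1$, and $|\nu_i|=1$. Let $K=\operatorname{conv}\{q_i\}$ and $y_i=q_i+\nu_i$. Since $\nu_i$ is an outer normal to $K$ at $q_i$, one has $\operatorname{dist}(y_i,K)=1$. Moreover,
$$|y_i-y_j|^2\ge4\langle q_i-q_j,\nu_i-\nu_j\rangle\ge8\delta .$$
The open balls of radius $\sqrt\delta$ about the $y_i$ are therefore disjoint. They lie in the shell $\{y:|\operatorname{dist}(y,K)-1|<\sqrt\delta\}$.

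Let $\omega_k$ be the volume of the unit ball. For $0<s\le2$, the convex body $\{\operatorname{dist}(\cdot,K)\le s\}$ lies in the ball of radius $3$. So its surface area is at most $k\omega_k3^{k-1}$. Integration in $s$ gives
$$M\omega_k\delta^{k/2}\le2\sqrt\delta\,k\omega_k3^{k-1}.$$
The assertion follows because $2k\le4^{k-1}$. ∎

From now on put
$$\rho=3\sigma\sqrt L,\qquad r=1+\rho,\qquad \beta=\frac{\sigma}{d\sqrt L}.\tag{2}$$
Note that $\beta/r\le1/(3d)$.

A standard Gaussian vector $g$ in $R^j$ satisfies $\Pr(|g|>\sqrt j+s)\le e^{-s^2/2}$. We use two consequences. First, if $z$ is the mean of $d$ specified random rows, in either model, and $\bar z=Ez$, then
$$\Pr(|z-\bar z|>\rho)\le n^{-d}.\tag{3}$$
Second, the maximum $Z$ of the norms of $n$ standard Gaussian vectors in $R^j$ satisfies
$$(EZ^p)^{1/p}\le C\sqrt{j+L+p}\qquad\forall p\ge1.\tag{4}$$
We also use the fact that $z$ is independent of the differences between the $d$ rows and $z$. Its law is Gaussian with covariance $(\sigma^2/d)\,\mathrm{Id}$.

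**Definition 3.1.** Let $F_I=\operatorname{conv}\{a_i:i\in I\}$ be a facet of $Q$, with centroid $z$ and outer unit normal $u$. We call it *robust* if
$$\langle u,z-a_j\rangle\ge\beta|\pi u|\qquad\forall j\notin I,\tag{5}$$
and there is a point $q\in F_I\cap W$ whose barycentric coordinates satisfy
$$\lambda_i\ge\frac{\beta}{d(2r+|q|)}\qquad\forall i\in I.\tag{6}$$

**Lemma 3.2.** *In the standard model, let $M$ be the number of robust facets. Then*
$$EN\le1+\tfrac32e^7\,EM.$$

*Proof.* Fix $I$, and let $z$ be the centroid of $F_I$. Condition on the differences $a_i-z$, $i\in I$, and on all $a_j$, $j\notin I$. Then $F_I=z+T$, where $T$ is a fixed simplex with centroid $0$, and only $z$ is random.

Let $u$ be one of the two unit normals to $T$. Put $\nu=\pi u/|\pi u|$ and $h=\max_{j\notin I}\langle u,a_j\rangle$. The simplex $F_I$ is a facet with outer normal $u$ and meets $W$ exactly when
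$$\langle u,z\rangle\ge h,\qquad z\in W-T.\tag{7}$$
Let $\Omega$ be the set of $z$ satisfying (7) and $|z-\bar z|\le\rho$.

Since $\langle u,\nu\rangle=|\pi u|>0$, every $z$ can be written uniquely as $s\nu+w$ with $w\in u^\perp$. Define
$$\Phi(s\nu+w)=(s+\beta)\nu+(1-t)w,\qquad t=t(s)=\frac{\beta}{r+|s|}.$$
This is a bijection of $R^d$. It translates $s$ and contracts each slice $s=\text{const}$. Hence its Jacobian is $(1-t)^{d-1}\ge2/3$.

We first show that $\Phi(z)+T$ is a robust facet whenever $z\in\Omega$. One has $\langle u,\Phi(z)\rangle=\langle u,z\rangle+\beta|\pi u|$, which gives (5). Write $z=q-y$ with $q\in W$ and $y\in T$. Taking the inner product with $u$ gives $s=\langle\nu,q\rangle$. The point
$$q'=\Phi(z)+(1-t)y=(1-t)q+(ts+\beta)\nu$$
belongs to $W$. Since $T$ has centroid $0$, the barycentric coordinates of $q'$ in $\Phi(z)+T$ are at least $t/d$. Further, $\langle\nu,q'\rangle=s+\beta$, so $|s|\le|q'|+r$. This gives (6).

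Next we compare probabilities. For $z\in\Omega$ one has $|w|\le|z|+|s|\le r+|s|$, and therefore $|\Phi(z)-z|\le2\beta$. The ratio of the Gaussian densities at $\Phi(z)$ and at $z$ is at least
$$\exp\Big(-\frac d{2\sigma^2}(4\rho\beta+4\beta^2)\Big)=\exp\Big(-6-\frac2{dL}\Big)\ge e^{-7}.$$
Thus $\Pr(z\in\Omega)\le\frac32e^7\Pr(z\in\Phi(\Omega))$.

The image sets obtained from $u$ and $-u$ are disjoint, by (5) and $n>d$. Add the two inequalities, remove the conditioning, and use (3). We obtain
$$\Pr(F_I\text{ is a facet meeting }W)\le n^{-d}+\tfrac32e^7\Pr(F_I\text{ is a robust facet}).$$
Summing over $I$ proves the lemma. ∎

The last lemma is needed only for the general model.

**Lemma 3.3.** *Let $X_1,X_2,\dots$ be at most $n$ independent Gaussian variables of variance one, with arbitrary means. Put $\eta=1/(8dL^{3/2})$. Then*
$$\Pr(X_j\ge0\ \forall j)\le n^{-d}+e\Pr(X_j\ge\eta\ \forall j).$$

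*Proof.* Let $\xi$ be standard normal with density $\varphi$, and set $H(s)=-\log\Pr(\xi\ge s)$. For $s\ge0$ one has the standard estimates
$$\frac{\varphi(s)}{1+s}\le\Pr(\xi\ge s)\le\tfrac12e^{-s^2/2}.$$
They give $H'(s)\le1+s\le3H(s)$ for $s\ge0$. For $s<0$ they give $H'(s)\le2\varphi(s)\le2(1+|s|)H(s)$. Moreover, $2\varphi(s)\le1/n$ when $s<-\sqrt{2L}$. Hence, for all $s$,
$$H'(s)\le5\sqrt L\,H(s)+1/n.$$

Put $\Psi(s)=-\log\Pr(X_j\ge s\ \forall j)=\sum_jH(s-EX_j)$. Then $\Psi'\le5\sqrt L\,\Psi+1$. If $\Psi(0)>dL$, the assertion is immediate. Otherwise, $\Psi'\le8dL^{3/2}$ as long as $\Psi\le\Psi(0)+1$. So $\Psi(\eta)\le\Psi(0)+1$, as required. ∎

## 4. Upper Bounds for Sections and Shadows

**Theorem 4.1.** *In the standard model,*
$$EV\le ES\le EN\le\Big(C\,d^{3/2}\sqrt{L}\,\big(\sigma^{-1}+\sqrt{k+L}\big)\Big)^{k-1}.$$

*Proof.* Put $R=2r+\max_i|\pi a_i|$. For each robust facet $F_I$, choose $q_I$ as in (6), and let $\nu_I=\pi u_I/|\pi u_I|$. Since $q_I\in Q\cap W$, one has $|q_I|\le\max_i|\pi a_i|$. So every barycentric coordinate of $q_I$ is at least $\beta/(dR)$.

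Let $F_J$ be another robust facet, and write $q_J=\sum_{j\in J}\lambda_ja_j$. Since $q_I-q_J\in W$,
$$\langle\nu_I,q_I-q_J\rangle=\sum_{j\in J}\lambda_j\frac{\langle u_I,z_I-a_j\rangle}{|\pi u_I|}\ge\beta\min_{j\in J}\lambda_j.\tag{8}$$
Indeed, all terms are nonnegative, and (5) applies to any $j\in J\setminus I$. Lemma 3.1, with $\delta=\beta^2/(dR)$, now gives
$$M\le(12\sqrt d\,R/\beta)^{k-1}=(12d^{3/2}\sqrt L\,R/\sigma)^{k-1}.$$
Finally,
$$R/\sigma\le3\sigma^{-1}+6\sqrt L+\max_i|\pi g_i|.$$
The theorem follows from (4), Lemma 3.2, and Proposition 2.1. ∎

When $W$ has small codimension, the points $q_I$ can be chosen deeper inside their facets.

**Theorem 4.2.** *In the standard model the following bounds hold.*

(i) *If $k=d$, then $EN\le C_d(\sqrt L\,\Lambda)^{(d-1)/2}$.*

(ii) *If $k<d$, then $EN\le C_d\log(n+\sigma^{-1})\,(\sqrt L\,\Lambda)^{(d-2)/2}$.*

*Proof.* Put $R=2r+\max_i|a_i|$. By (4), all moments of $R/(\sigma\Lambda)$ of order at most $d$ are bounded by $C_d$. By Lemma 3.2 it suffices to estimate $EM$. Note that (8) holds for any points $q_I\in F_I$ and $q_J\in F_J$ of distinct robust facets, provided that $q_I-q_J\in W$.

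(i) Take $q_I$ to be the centroid of $F_I$. Lemma 3.1 with $\delta=\beta/d$ gives $M\le(144dR/\beta)^{(d-1)/2}$. Take expectations.

(ii) Enlarging $W$ can only increase $N$. So we may assume that $W=\{x:x_d=0\}$, where $d\ge3$. Call the length of the range of $x_d$ on $F_I$ the *height* of $F_I$.

For each $I$, the height is below $\sigma n^{-d}$ with probability at most $n^{-d}$. Indeed, the difference of the last coordinates of two rows has density at most $1/(2\sigma)$. Hence the expected number of facets of such small height is at most one.

Divide the other robust facets into classes by requiring the height to lie in $[h,2h)$, where $h=2^j\sigma n^{-d}$, $j\ge0$. There are at most $1+\log_2(2Rn^d/\sigma)$ nonempty classes.

A facet in the class $h$ meets $W$, so it lies in $\{|x_d|\le2h\}$. Shrink it by the factor $1/2$ about its centroid. The smaller simplex has height at least $h/2$. It therefore contains a point $q_I$ in one of the nine hyperplanes $x_d=ih/2$, $i=-4,\dots,4$. All barycentric coordinates of $q_I$ in $F_I$ are at least $1/(2d)$.

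For each of these hyperplanes, apply (8) and Lemma 3.1 to the points $\pi q_I$, with $\delta=\beta/(2d)$. The class has at most $9(288dR/\beta)^{(d-2)/2}$ members. It remains to sum over the classes and take expectations, using
$$\log(Rn^d/\sigma)\le dL+\log\Lambda+R/(\sigma\Lambda).\qquad ∎$$

We now allow arbitrary right-hand sides. No feasible point is assumed to be known.

**Theorem 4.3.** *In the general model,*
$$EV\le ES\le C_k\,(d^{3/2}L\,\Lambda)^{k-1}.$$

*Proof.* Put $p_i=(a_i,b_i)$, $W'=W\times R$, and $t=\beta/r$. For a set $I$ of $d$ indices let
$$u_I=(-x_I,1)/\sqrt{1+|x_I|^2}.$$
Then $I$ is a shadow basis if and only if $\langle u_I,p_j\rangle\ge0$ for all $j\notin I$, and some convex combination $q_I=\sum_{i\in I}\lambda_ip_i$ belongs to $W'$.

Denote this event by $\mathcal A_I$. Let $\mathcal B_I$ be the event that, in addition, $\langle u_I,p_j\rangle\ge\sigma\eta$ for all $j\notin I$. Let $\mathcal C_I$ be the event that $\mathcal B_I$ holds and $q_I$ can be chosen with all $\lambda_i\ge t/d$.

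Condition on the rows in $I$. Lemma 3.3 gives
$$\Pr(\mathcal A_I)\le n^{-d}+e\Pr(\mathcal B_I).\tag{9}$$

Next let $z$ be the mean of the $p_i$, $i\in I$. Condition on the differences $p_i-z$ and on the other rows, and replace $z$ by $(1-t)z$. The rows in $I$ become $p_i'=p_i-tz$. This is an invertible linear recombination of them, so $x_I$ and $u_I$ do not change. Moreover,
$$(1-t)q_I=\sum_{i\in I}\big((1-t)\lambda_i+t/d\big)p_i'.$$
Thus the map sends $\mathcal B_I$ into $\mathcal C_I$. Its Jacobian is $(1-t)^{d+1}\ge1/2$. When $|z-\bar z|\le\rho$, it moves $z$ by at most $\beta$, so the ratio of densities is at least $e^{-4}$. By (3),
$$\Pr(\mathcal B_I)\le n^{-d}+2e^4\Pr(\mathcal C_I).\tag{10}$$

It remains to count the sets $I$ for which $\mathcal C_I$ holds. For two distinct such sets,
$$\langle u_I,q_I\rangle=0,\qquad\langle u_I,q_J\rangle\ge\delta_0:=\frac{\sigma\eta t}{d}=\frac{\sigma^2}{8d^3L^2r}.$$
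Let $\pi'$ be the orthogonal projection on $W'$, and put $R=r+\max_i|\pi'p_i|$. Then $0<|q_I|\le R$.

In orthonormal coordinates on $W'$, the point $\hat q_I=q_I/\|q_I\|_\infty$ lies on one of the $2(k+1)$ facets of the cube $[-1,1]^{k+1}$. One has
$$\langle-u_I,\hat q_I-\hat q_J\rangle\ge\delta_0/R.$$
Each facet of the cube has dimension $k$ and radius $\sqrt k$, and $\delta_0/R\le1$. Apply Lemma 3.1 in each facet, after projecting the vectors $-u_I$ on its direction space. The number of sets $I$ is at most
$$2(k+1)\big(144\sqrt k\,R/\delta_0\big)^{(k-1)/2}\le C_k(d^{3/2}LR/\sigma)^{k-1}.$$
Combining this with (4), (9), and (10) completes the proof. ∎

## 5. Lower Bounds and the Exponent of the Noise

The unperturbed polytope below is a product, and its shadow is just its first factor. The noise couples the factors and brings many further vertices into the shadow.

**Theorem 5.1.** *Fix $2\le k\le d$ and either model. There is $c>0$ such that, for all sufficiently small $\sigma$, some instance with $n=O(\sigma^{-(k-1)/2})$ satisfies*
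$$E\big(V\cdot 1_{\{D\text{ is compact}\}}\big)\ge c\,\sigma^{-\gamma(k,d)}.$$

*Proof.* We allow unperturbed rows of norm at most $2$, since rescaling only changes $\sigma$ by a factor of $2$. Put $m=\min\{k,d-k\}$ and $l=d-k-m$. After a rotation, write the variables as
$$(x,y,w)\in R^k\times R^m\times R^l,\qquad W=R^k\times\{0\}\times\{0\}.$$
Suppose first that $m\ge1$.

Let $h=\kappa\sqrt\sigma$. We shall choose $\kappa\ge1$ large, $\varepsilon\in(0,1)$ small, and then $\sigma$ small. Until these choices are made, all implied constants depend only on $d$.

*The instance.* For $j\in\{k,m\}$, choose a maximal subset $\mathcal E_j$ of the unit sphere of $R^j$ whose pairwise distances are at least $8h$. Its cardinality has order $h^{-(j-1)}$. For $\theta\ge h$, it has $O((\theta/h)^{j-1})$ points within distance $\theta$ of any given point.

For $e\in\mathcal E_j$, let $\tau_{e,1},\dots,\tau_{e,j}$ be the vertices of a regular simplex inscribed in the unit sphere of $e^\perp$. If $j=1$, put $\tau_{e,1}=0$. In either case $\sum_i\tau_{e,i}=0$. The unperturbed constraints are
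$$
\begin{aligned}
\langle e+h\tau_{e,i},x\rangle&\le1&&(e\in\mathcal E_k,\ 1\le i\le k),\\
\langle e'+h\tau_{e',i},y\rangle&\le1&&(e'\in\mathcal E_m,\ 1\le i\le m),\\
\pm w_i&\le1&&(1\le i\le l).
\end{aligned}
$$

Fix $(e,e')\in\mathcal E_k\times\mathcal E_m$. Let $I$ consist of the $k$ constraints on $x$ belonging to $e$, the $m$ constraints on $y$ belonging to $e'$, and the constraints $w_i\le1$. The corresponding unperturbed vertex is $\bar X=(e,e',\mathbf 1)$. Its basis matrix satisfies $\|\bar A_I^{-1}\|=O(1/h)$.

Let $\mathcal A$ be the following event. For $1\le i\le m$, the noise vector $g$ of the $i$th $x$-row of $I$ is within $\varepsilon$ of
$$(0,\,-e'-\tau_{e',i},\,-\mathbf 1).$$
The noise vectors of the other rows of $I$ are within $\varepsilon$ of $0$. In the general model, append a zero coordinate to these prescribed vectors. The probability of $\mathcal A$ is bounded below by a positive number depending only on $d$ and $\varepsilon$.

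*The normal cone meets $W$.* Assume $\mathcal A$. Form a linear combination of the perturbed vectors $a_i$, $i\in I$, with the following weights:

- $\lambda_1,\dots,\lambda_m$ on the first $m$ of the $x$-rows, and $1$ on the remaining $x$-rows;
- $\sigma/m$ on each $y$-row;
- $\sigma\mu_1,\dots,\sigma\mu_l$ on the $w$-rows.

The combination belongs to $W$ when its $(y,w)$-part vanishes. After division by $\sigma$, this is a square linear system for $(\lambda,\mu)$. Its coefficients and right-hand side differ by $O(\varepsilon+\sigma)$ from those of
$$\sum_{i=1}^m\lambda_i(e'+\tau_{e',i})=e',\qquad \mu-\Big(\sum_{i=1}^m\lambda_i\Big)\mathbf 1=0.\tag{11}$$
The matrix of (11) has an inverse of norm $O(1)$, and the solution is $\lambda_i=1/m$, $\mu=\mathbf 1$. For small $\varepsilon$ and $\sigma$, the perturbed system therefore has a strictly positive solution. Thus $W$ contains a strictly positive combination $c_I$ of the $a_i$, $i\in I$.

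*The vertex is feasible.* Let $X=(x,y,w)$ solve the perturbed equations of $I$. On $\mathcal A$ these equations are perturbed by $O(\sigma)$. Since $\sigma/h\to0$,
$$|X-\bar X|=O(\sigma/h),\qquad\bar A_I(X-\bar X)=O(\sigma).$$
Averaging over the $x$-rows gives $\langle e,x-e\rangle=O(\sigma)$.

Consider an $x$-row outside $I$. Its unperturbed normal is $p=e''+h\tau_{e'',i}$, where $\theta=|e''-e|\ge8h$. One has
$$1-\langle p,e\rangle\ge\theta^2/2-h\theta\ge3\theta^2/8.$$
Since $|p-e|\le2\theta$, one also has
$$|\langle p,x-e\rangle|=O(\sigma+\theta\sigma/h)=O(\theta^2/\kappa^2).$$
For large $\kappa$, the slack of the perturbed row at $X$ is consequently at least $\theta^2/4-O(\sigma|g|)$. Here $g$ is the noise of this row, which is independent of the rows in $I$. By Markov's inequality for $|g|^k$, the conditional probability that the row is violated is
$$O\big((\sigma/\theta^2)^k\big)=O\big(\kappa^{-2k}(h/\theta)^{2k}\big).$$
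Summation over dyadic ranges of $\theta/h$ gives $O(\kappa^{-2k})$ for all $x$-rows together. The same argument applies to the $y$-rows. The rows $-w_i\le1$ are violated with probability tending to zero with $\sigma$. Hence, for suitable $\kappa$ and small $\sigma$,
$$\Pr(X\in D\mid\mathcal A)\ge1/2.$$

*Counting.* When $\mathcal A$ holds and $X\in D$, the point $X$ is the unique maximizer of $c_I\in W$ on $D$. So $BX$ is a vertex of $BD$ whose only preimage in $D$ is $X$. By nondegeneracy, different pairs $(e,e')$ give different vertices. Therefore
$$EV\ge c'\,|\mathcal E_k|\,|\mathcal E_m|\ge c''\sigma^{-(k+m-2)/2}=c''\sigma^{-\gamma(k,d)}.$$
If $m=0$, only the $x$-rows are present and $W=R^d$. The feasibility argument alone then gives $EV\ge c'|\mathcal E_d|\ge c''\sigma^{-(d-1)/2}$.

Finally, the convex hull of the unperturbed normals contains a ball about $0$ whose radius is bounded below in terms of $d$. Thus $D$ is bounded unless some $|g_i|$ exceeds a constant multiple of $1/\sigma$. This event has probability exponentially small in $\sigma^{-2}$. Since $V\le n^d$, its contribution to $EV$ tends to zero. ∎

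**Corollary 5.1.** *Fix $2\le k\le d$. Let $v(\sigma)$ be the supremum of $EV$ over the instances of the standard model with $n\le\sigma^{-d}$. Then, for small $\sigma$,*
$$C_d^{-1}\sigma^{-\gamma(k,d)}\le v(\sigma)\le C_d\,\sigma^{-\gamma(k,d)}(\log\sigma^{-1})^{d}.$$
*If $d\ge2k$, the same holds in the general model.*

*Proof.* Combine Theorem 5.1 with Proposition 2.1 and Theorems 4.1–4.3. ∎

## 6. Applications

We use exact real arithmetic. The function $f$ is accessed through its values. The set $G$ is accessed through an oracle that intersects it with a segment.

**Application 6.1.** We first solve the concave and reverse convex programs of Section 2.

**Theorem 6.1.** *Fix $k$. In either model, whenever $D$ is nonempty and compact, problem* (P) *can be solved exactly, or found infeasible, by one linear program, $O(nd^2S)$ further arithmetic operations, and $O(dS)$ oracle calls. If $G=\varnothing$, then $S$ evaluations of $f$ suffice.*

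*Consequently, the expected work after the linear program, counted on this event, is polynomial in $n$, $d$, and $1/\sigma$. Both $f$ and $G$ may depend on the perturbed data.*

*Proof.* Let $\Gamma$ be the subgraph of the graph of $D$ induced by the shadow bases. We show that it is connected.

The normal cones of its vertices are closed and cover $W\setminus\{0\}$, which is connected because $k\ge2$. If two of these cones share a nonzero vector $c\in W$, both vertices belong to the face of $D$ maximizing $c$. The graph of this face is connected and is contained in $\Gamma$. Thus different components of $\Gamma$ would partition $W\setminus\{0\}$ into finitely many disjoint, nonempty, relatively closed sets. This is impossible.

Maximizing a row of $B$ gives one vertex of $\Gamma$, and a graph search finds the others. At each vertex we perform $d$ pivots. A neighboring basis $J$ is a shadow basis exactly when the system
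$$\lambda=A_J^{-T}B^Tv\ge0,\qquad\sum_i\lambda_i=1$$
has a solution $v\in R^k$. For fixed $k$, this can be decided in $O(d)$ operations once the system is formed (Megiddo [16]). The total cost is $O(nd^2)$ per vertex.

Map each edge of $\Gamma$ by $B$ and remove $G$. At most two closed segments remain. Take their endpoints as candidates, keeping a preimage on the edge for each. We claim that the best candidate is optimal.

Put $K=BD$. Every edge of $K$ is the image of a face of $D$ exposed by a nonzero vector of $W$. It is covered by the image of a path in the graph of that face, hence by images of edges of $\Gamma$.

We now use the edge argument of Hillestad and Jacobsen [11]. Given $y\in K\setminus G$, choose a closed halfspace $H$ that contains $y$ and misses $G$. By quasiconvexity, some vertex $y'$ of $K\cap H$ satisfies $f(y')\ge f(y)$. This vertex lies on an edge of $K$ and outside $G$. So it lies on one of the remaining segments, and an endpoint of that segment has value at least $f(y')$.

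This proves the claim, and shows that (P) is infeasible if there are no candidates. If $G=\varnothing$, the candidates are just the points $Bx_I$. The bounds on the expectation follow from Theorems 4.1 and 4.3. ∎

**Application 6.2.** The same list of bases solves the dual problem (P\*). In the standard model with $D$ compact,
$$B^Tv\notin\operatorname{int}Q\iff\max_{x\in D}\langle v,Bx\rangle\ge1.$$
The maximum is attained at a shadow basis. Therefore
$$\inf(\mathrm P^*)=\min_{I\text{ a shadow basis}}\ \inf\{\psi(v):\langle Bx_I,v\rangle\ge1\}.$$
Thus (P\*) reduces to $S$ quasiconvex minimizations over halfspaces of $R^k$. Their expected number is bounded by Theorem 4.1.

**Application 6.3.** When the objective is given by an oracle, the vertices of the shadow cannot be avoided.

**Proposition 6.1.** *Let $D$ be nonempty and compact. Suppose that a deterministic algorithm knows $D$ and $B$, and maximizes $f(Bx)$ exactly on $D$, using finitely many values of $f$, for every convex $1$-Lipschitz function $f$. Then it makes at least $V-1$ evaluations on $f_0=\operatorname{dist}(\cdot,BD)$.*

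*Proof.* Suppose otherwise. Then some vertex $y_0$ of $BD$ is neither queried nor equal to the image of the output. Let the unit vector $v$ expose $y_0$, and put
$$f_\varepsilon(y)=\max\{f_0(y),\ \varepsilon+\tfrac12\langle v,y-y_0\rangle\}.$$
This function is convex and $1$-Lipschitz. Since $\langle v,y-y_0\rangle\le f_0(y)$ and $v$ exposes $y_0$, one has $\frac12\langle v,y-y_0\rangle<f_0(y)$ for all $y\ne y_0$.

For small $\varepsilon>0$, the functions $f_\varepsilon$ and $f_0$ therefore agree at all queries and at the image of the output. On $f_\varepsilon$ the algorithm returns a point of value $0$, although $f_\varepsilon(y_0)=\varepsilon$. This is a contradiction. ∎

So, in the setting of Corollary 5.1, the smoothed number of evaluations needed by deterministic exact algorithms is $\sigma^{-\gamma(k,d)}$ up to logarithmic factors. Here the objective is allowed to depend on the perturbed constraints.

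**Application 6.4.** Let $k=2$ in the standard model. The quantity studied by Spielman and Teng [17] is the expected number of edges of $Q\cap W$. Distinct edges lie in distinct facets of $Q$, so their number is at most $N$. When $D$ is compact, their number equals $V$ by polarity. Hence the expectation is
$$O\big(d^{3/2}\sqrt{\log n}\;\sigma^{-1}+d^{3/2}\log n\big).\tag{12}$$
For each fixed $d\ge4$, it can be $\Omega(\sigma^{-1})$ with only $O(\sigma^{-1/2})$ constraints.

## 7. Discussion

We compare (12) with the earlier bounds for a fixed plane, giving only the leading term for small $\sigma$.

| Source | Upper bound |
|---|---|
| Spielman and Teng [17] | $d^3n\,\sigma^{-6}$ |
| Deshpande and Spielman [7] | $dn^2\log n\;\sigma^{-2}$ |
| Vershynin [19] | $d^3\sigma^{-4}$ |
| Dadush and Huiberts [5] | $d^2\sqrt{\log n}\;\sigma^{-2}$ |
| Huiberts, Lee, and Zhang [12] | $d^{13/4}(\log n)^{7/4}\sigma^{-3/2}$ |
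| Theorem 4.1 | $d^{3/2}\sqrt{\log n}\;\sigma^{-1}$ |

The lower bound in [12] has exponent $1/2$, and Theorem 5.1 raises it to $1$. The power $d^{3/2}$ also occurs in Borgwardt's asymptotic analysis of centered Gaussian data [3]. We do not claim that (12) is jointly optimal in $d$, $n$, and $\sigma$.

Bach and Huiberts [2] obtain the exponent $1/2$ for the simplex method by using a plane spanned by the objective and a random vector. Our results do not improve that exponent for linear programming. In a concave program the subspace is prescribed by the problem, and Theorem 5.1 shows that this changes the exponent.

Several ingredients have antecedents in these works. Conditioning on the shape of a simplex and using the randomness of its position goes back to [17] and is central in [5, 12]. The distance from a facet hyperplane to the remaining points is estimated in [12]. The separation of vertices by large multipliers together with large slacks, and slack estimates of the type of Lemma 3.3, are used in [2].

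The new steps in the upper bound are the map $\Phi$ and the use of (8) for all pairs of robust facets. The map produces both margins for a fixed subspace at a constant cost in probability. The pairwise comparison needs no ordering of the facets along a path, so the packing argument of [4, 9] applies in every rank. The construction in Section 5 is related to the deformed products of [1], with the deformation supplied by the noise.

For $k=d$, Theorem 4.2 concerns the whole convex hull. Damerow and Sohler [6] bounded its expected number of vertices with exponent $d$ in $1/\sigma$, and the planar Gaussian case was treated in [8, 12]. Theorems 4.2 and 5.1 give the exponent $(d-1)/2$ for the number of facets in every fixed dimension.

Finally, the hard objective in Proposition 6.1 depends on $D$. We do not determine the least number of evaluations when the objective, as well as the subspace, is fixed before the perturbation.
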